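# Rounding the Invisible Hand: The Critical Temperature Scale for Random Assignment Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**—*The invisible hand algorithm solves an $N\times N$ assignment problem by computing a doubly stochastic matrix at temperature $T$ and rounding its entries. We ask how low $T$ must be when the benefits are random. For independent benefits with densities bounded by $\phi$, we prove that rounding misses the optimal assignment with probability at most $4(\phi N^2T)^2$. This allows temperatures higher, by a factor of order $N\log N$, than those obtained from the worst-case bounds and the isolation lemma. For independent uniform benefits or exponential costs, both the scale $N^{-2}$ and the quadratic dependence are asymptotically optimal. In particular, the probability of success then tends to one if $N^2T\to0$ and to zero if $N^2T\to\infty$.*

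**Keywords**—Assignment problem, Sinkhorn scaling, Entropic regularization, Smoothed analysis, Random spanning trees, Statistical physics.

## 1. INTRODUCTION

In the assignment problem, $N$ persons are matched with $N$ objects so as to maximize the sum of the benefits $A_{ia}$ of the matched pairs. We write $\Pi^*$ for the optimal permutation matrix. The invisible hand algorithm of Kosowsky and Yuille (1994) gives each object a price $P_a$ and performs steepest descent on the convex *P-Energy*

$$E_{\rm P}[P]=T\sum_i\log\sum_a e^{(A_{ia}-P_a)/T}+\sum_aP_a. \tag{1}$$

At a minimizer $\tilde P$, the demand matrix

$$S_{ia}(P)=\frac{e^{(A_{ia}-P_a)/T}}{\sum_b e^{(A_{ib}-P_b)/T}} \tag{2}$$

is doubly stochastic. The matrix $S=S(\tilde P)$ is the Sinkhorn (1964) scaling of $\{e^{A_{ia}/T}\}$. We say that *rounding succeeds* if $|S_{ia}-\Pi^*_{ia}|<1/2$ for all $i,a$.

Kosowsky and Yuille proved that rounding succeeds when

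$$T<\frac{\Delta}{2N\log N}, \tag{3}$$

where $\Delta$ is the gap between the two best assignments. They then used this temperature in simulations on uniformly random matrices. Later work established exponential convergence of $S$ to $\Pi^*$ (Cominetti & San Martín, 1994; Weed, 2018), but Weed's explicit bounds also take effect only at temperatures of the order (3).

We ask at what temperature rounding actually begins to succeed on a random matrix. To our knowledge this question has not been studied, although Weed (2018) mentions independent costs as a difficult case for a finer analysis of $S$. We consider continuous distributions only. The answer is governed by the parameter

$$K=N^2T. \tag{4}$$

For any independent benefits with densities at most $\phi$, rounding fails with probability at most $4(\phi K)^2$. For benefits uniform on $[0,1]$, the failure probability has order $\min(K,1)^2$ when $K$ is fixed and $N$ is large, and it tends to one when both $K$ and $N$ tend to infinity.

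Section 2 states these results and the lemmas behind them. Section 3 compares them with earlier work. Section 4 shows that the descent can be stopped in finite time at the higher temperature. The proofs are collected in the appendices.

## 2. LOCATING THE CRITICAL TEMPERATURE

The first two subsections treat success. They express the derivatives of $S$ through a random spanning tree and deduce that $S$ is nearly integral. The remaining three treat failure. They describe a configuration that defeats rounding and show that random matrices contain it. Throughout, $N\ge2$.

### 2.1. The Chords of a Random Spanning Tree

Regard each pair $e=(i,a)$ as an edge of the complete bipartite graph on persons and objects. Given $A$, draw a spanning tree $\mathcal F$ of this graph with probability proportional to $\prod_{e\in\mathcal F}S_e$. The edges outside a spanning tree are its *chords*.

**LEMMA 1.** *For any distinct edges $e_1,\dots,e_k$,*

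$$\Pr(e_1,\dots,e_k\notin\mathcal F\mid A)=\det\left[T\,\frac{\partial\log S_{e_j}}{\partial A_{e_l}}\right]_{j,l=1}^k. \tag{5}$$

*Proof.* See Appendix 1. ■

The right side of (5) is a Jacobian, so it disappears under a change of variables when we average over $A$.

**THEOREM 2.** *Suppose that the benefits are independent, with densities bounded by $\phi$. For every measurable $g\ge0$,*

$$\mathbb E\sum_{e_1,\dots,e_k}g(S_{e_1},\dots,S_{e_k})\le(\phi K)^k\int_{(0,1)^k}g(s_1,\dots,s_k)\,\frac{ds_1}{s_1}\cdots\frac{ds_k}{s_k}, \tag{6}$$

*where the sum is over ordered tuples of distinct chords of $\mathcal F$.*

*Proof.* See Appendix 1. ■

Thus the factorial moments of the chord entries are bounded by those of a Poisson process of intensity $\phi K\,ds/s$. Although there are $(N-1)^2$ chords, the expected sum of their entries is at most $\phi K$.

### 2.2. Rounding Below the Critical Temperature

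Following Kosowsky and Yuille, we call a matrix *strictly row dominant* if every row has a unique maximum and these maxima lie in different columns. If rounding succeeds, then $\{A_{ia}-\tilde P_a\}$ is strictly row dominant by (2).

**LEMMA 3.** *Let $s_1\ge s_2\ge\cdots$ be the entries of $S$ on the chords of any spanning tree, and put*

$$\varrho=\min(s_1,1-s_1)+\sum_{j\ge2}s_j. \tag{7}$$

*If $\varrho<1/2$, then the optimal assignment is unique and $\max_{i,a}|S_{ia}-\Pi^*_{ia}|\le\varrho$.*

*Proof.* See Appendix 1. ■

A single chord cannot make $\varrho$ reach $1/2$ unless its entry is exactly $1/2$. Failure therefore involves at least two chords, which explains the square in our first main result.

**THEOREM 4.** *Suppose that the benefits are independent, with densities bounded by $\phi$. They need not be identically distributed. For every $T>0$:*

1. *Rounding fails with probability at most $4(\phi K)^2$.*
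2. *For $0<\varepsilon\le1/2$, we have $\Pr(\max_{i,a}|S_{ia}-\Pi^*_{ia}|\ge\varepsilon)\le\phi K\,(1+\log(1/\varepsilon))$.*
3. *If $A$ is an arbitrary fixed matrix plus independent standard Gumbel noise, then rounding fails with probability at most $2NT$.*

*Proof.* See Appendix 1. ■

### 2.3. An Obstruction to Row Dominance

We now work with costs $C_{ia}=a_0-A_{ia}$, where $a_0$ is a constant. Number the persons so that the identity is optimal, and regard person $i$ and object $i$ as a single *node*.

A *tie tree* is a rooted tree on the nodes, together with prices $P_a$ and numbers $z_i$, such that

$$w_{ia}:=C_{ia}+P_a-z_i\ge0,\qquad w_{ii}=w_{i\,i^+}=0. \tag{8}$$

Here $i^+$ is the parent of $i$, and the root is its own parent. Let $d(i,a)$ be the directed distance from $i$ to $a$ when arcs have lengths $w$.

A *fork of length $n$* is a set $Z$ consisting of a nonroot node $y$ and two disjoint chains of $n$ nodes, each leading to $y$ along parent arcs. A *leak* is an arc $i\to a$ with $i\in Z$ and $a\ne i,i^+$. Given a set $B\supseteq Z$, an *escape path* begins with a leak, passes through zero or more distinct nodes outside $B$, and ends in $B$.

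The idea is as follows. The off-diagonal entries of $S$ form a circulation. A long cycle of negligible cost tends to carry a flow near $1/2$. If two such cycles merge at a fork, their common part should carry more than $1/2$, unless the excess leaks away.

**LEMMA 5.** *Let $Z$ be a fork of length $n$ at $y$, let $B\supseteq Z$, and let $\xi,\lambda>0$. Let $\mathcal M$ be a spanning tree of the bipartite graph with maximum total $S$-weight. Suppose that:*

1. *$d(y,v)\le nT/10$ for all $v\in Z$.*
2. *$d(y,v)\le\xi$ for all $v\in B$.*
3. *Every escape path with $l$ arcs has $w$-length greater than $\xi+\lambda l$.*
4. *$\sum_{e\notin\mathcal M}\min(S_e,e^{-\lambda/T})\le1/7$.*

*Then $\{A_{ia}-\tilde P_a\}$ is not strictly row dominant.*

*Proof.* See Appendix 2. ■

The first three conditions concern only the zero-temperature problem. The fourth is controlled by Theorem 2.

### 2.4. The Tie Tree for Exponential Costs

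In this subsection the costs are independent exponentials of mean one. Choose a root $r$ uniformly at random. Give the arc $i\to a$ the length $C_{ia}-C_{ii}$, let $P_i$ be the length of a shortest path from $i$ to $r$, and set $z_i=C_{ii}+P_i$. Almost surely the shortest paths are unique and form a tie tree.

Renumber the nodes so that $P_1<\dots<P_N$. The *level* of $i$ is the number of $a$ with $P_a<z_i$. Define

$$\Lambda(z)=\sum_a(z-P_a)_+,\qquad\mu_j=e^{-\Lambda(P_j)},\qquad\delta_j=\mu_j-\mu_{j+1}, \tag{9}$$

with $\mu_{N+1}=0$. The next lemma is essentially known (see Section 3). We prove it in the form that we need.

**LEMMA 6.**

1. *The gaps $P_{k+1}-P_k$ are independent exponentials with rates $k(N-k)$.*
2. *Given the prices, let each node $i$ independently choose a level $j\ge i$ with probability $\delta_j/\mu_i$, and then a pointer uniform on $\{1,\dots,j\}$. With probability $1/N$ the pointers form a tree with a loop at its root. Conditioned on this event, the choices have the law of the true levels and parents. The root is $k$ with probability $\sum_{j\ge k}\delta_j/j$.*
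3. *Given $P$, $z$ and the tree, the variables $w_{ia}-(P_a-z_i)_+$ with $a\ne i,i^+$ are independent exponentials of mean one.*
4. *$\Pr(z_i>P_N+s)\le e^{-Ns}$ for all $i$ and $s\ge0$.*

*Proof.* See Appendix 2. ■

Let $m=\lceil N/2\rceil$, and let $\nu$ be the uniform distribution on $\{1,\dots,m\}$. Call the pointer of $i$ *free* if the level of $i$ is at least $m$ and $i^+\le m$. Deleting the free pointers and the root's loop cuts the tree into *clusters*. Each cluster has a *top*, which is either the root or a node with a free pointer. The *line* of a node is its path to the root.

**LEMMA 7.** *Let $2\le M\le N^{1/10}$, $L=\lfloor\sqrt N/M^5\rfloor$ and $1\le k\le N/(4M^4)$. Let $x_1,x_2,\dots$ be independent samples from $\nu$, independent of the tie tree. Each of the following has probability $1-O(1/M)$, with an absolute implied constant.*

1. *The lines of $x_1$ and $x_2$ visit at least $L+2$ common clusters, and each visits at least $L$ clusters that the other does not.*
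2. *The union $U$ of the lines of $x_1,\dots,x_k$ meets at least $\sqrt{Nk}/(2M^2)$ clusters.*
3. *If $h(a)$ is the number of parent steps from $a$ to $U$, then*

$$\sum_ae^{\eta(h(a)+1)}\le MN,\qquad\text{where }\ \eta=\frac{\sqrt{k/N}}{24M^2}. \tag{10}$$

*Proof.* See Appendix 2. ■

### 2.5. Rounding Above the Critical Temperature

Call a benefit distribution *regular* if it is the law of $a_0-C$, where $C\ge0$ has a bounded density $f$ with $f(x)=1+O(x)$ as $x\downarrow0$. Uniform benefits on $[0,1]$ and exponential costs of mean one are both regular.

**THEOREM 8.** *Suppose that the benefits are independent with a common regular distribution. There are constants $c,c'>0$, depending only on this distribution, such that for all $N$ and $T$:*

1. *Rounding succeeds with probability at most $c'\min(K,N)^{-1/100}$.*
2. *Rounding fails with probability at least $c\min(K,1)^2-c'N^{-1/5}$.*
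3. *If $K\le N^{4/7}$, then $\{A_{ia}-\tilde P_a\}$ is strictly row dominant with probability at most $c'K^{-1/50}$.*

*Proof.* See Appendix 2. ■

We have not optimized the fractional exponents. For regular benefits, Theorems 4 and 8 give, as $N\to\infty$,

$$\Pr(\text{rounding succeeds})\to\begin{cases}1&\text{if }N^2T\to0,\\0&\text{if }N^2T\to\infty.\end{cases} \tag{11}$$

Part 2 shows that the square in Theorem 4 cannot be replaced by a higher power. Part 3 shows that, within its range, the weaker test of row dominance at $\tilde P$ has the same critical scale.

## 3. COMPARISON TO EARLIER RESULTS

### 3.1. Bounds Based on the Gap

The isolation lemma (Mulmuley, Vazirani, & Vazirani, 1987), in the form given by Beier and Vöcking (2006), yields $\Pr(\Delta\le\varepsilon)\le2\phi N^2\varepsilon$. Combined with (3), it certifies temperatures of order $1/(\phi N^3\log N)$. Theorem 4 raises this to order $1/(\phi N^2)$.

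A better estimate of the gap would not give the same result. Weed (2018) showed that a fixed accuracy can require $T=O(\Delta/N)$ in the worst case. For regular benefits, Appendix 2 shows that $\Delta=O(N^{-3/2})$ in probability. A criterion of the form $T\le\text{const}\cdot\Delta/N$ therefore reaches at most order $N^{-5/2}$, which is below the true scale by a factor of $\sqrt N$.

### 3.2. Work on Random Assignment Problems

Mena, Belanger, Linderman, and Snoek (2018) introduced Sinkhorn scaling with Gumbel noise and proved almost sure convergence to $\Pi^*$ as $T\to0$. Part 3 of Theorem 4 gives a sufficient temperature for exact recovery that does not depend on the underlying scores.

Aldous and Percus (2003) studied the cost of changing a small fraction of the optimal matching. Shkrob (2026) found the limiting free energy of the Gibbs distribution on permutations, which for uniform costs concerns temperatures of order $1/N$. Neither work addresses the rounding of $S$.

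Several of our tools come from elsewhere. Implicit differentiation of Sinkhorn scaling is standard (e.g., Luise, Rudi, Pontil, & Ciliberto, 2018), and Lemma 1 combines it with the transfer current theorem of Burton and Pemantle (1993). Varying a few entries while fixing the rest is the idea of the isolation lemma.

The independent gaps in Lemma 6 are due to Nair, Prabhakar, and Sharma (2005). The randomly rooted potentials and their treatment by the matrix-tree theorem appear in Mordant (2026). The law of the tree is also derived in *Exact Asymmetric TSP in Polynomial Expected Time* (2026). Lemma 7 uses the constructions of Camarri and Pitman (2000) and Wilson (1996).

## 4. BOUNDS ON THE STOPPING TIME

The descent reaches $\tilde P$ only in the limit. Part 2 of Theorem 4 leaves enough margin to stop early, using a standard estimate for convex gradient flows (Brézis, 1973).

**THEOREM 9.** *Let $dP/dt=-\nabla E_{\rm P}[P]$ with $P(0)=0$, and let $R=\max A_{ia}-\min A_{ia}$. For every benefit matrix and all $T,t>0$,*

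$$\max_{i,a}|S_{ia}(P(t))-S_{ia}|\le\frac{NR}{4t}. \tag{12}$$

*If the benefits are independent with densities bounded by $\phi$, then with probability at least $1-2.4\,\phi K$, rounding $S(P(t))$ gives $\Pi^*$ for all $t\ge NR$.*

*Proof.* See Appendix 3. ■

The time bound of Kosowsky and Yuille has order $N^5(\log N)^2R$. Both bounds measure the time of the analog system, not the number of arithmetic operations.

## 5. CONCLUSION

For uniform benefits, and for every regular distribution, rounding recovers the optimal assignment up to temperatures of order $N^{-2}$ and no further. The sufficient condition holds for all independent benefits with uniformly bounded densities. It follows from a Poisson bound on the entries of $S$ outside a random spanning tree. The matching obstruction is a pair of cheap cycles that merge.

Some questions remain open. We have not shown that the success probability converges when $K$ is fixed. Theorem 4 concerns one temperature at a time, not an entire annealing path. Row dominance for $K>N^{4/7}$ and integer-valued benefits are also not covered.

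## APPENDIX 1

*Proof of Lemma 1.* Orient each edge from person to object. Let $J$ be the signed incidence matrix with one vertex row removed, and let $W=\operatorname{diag}(S_e)$. Viewed as a vector, $S$ is determined by two conditions: $T\log S=A-J^\top y$ for some $y$, and $JS$ equals a fixed vector.

Since $JWJ^\top$ is positive definite, the implicit function theorem shows that $S$ is smooth in $A$. Differentiation gives $JW(dA-J^\top dy)=0$, so

$$T\,d\log S=(I-\Theta)\,dA,\qquad\Theta=J^\top(JWJ^\top)^{-1}JW. \tag{A.1}$$

The transfer current theorem states that the probability that a set of edges lies in $\mathcal F$ is the corresponding principal minor of $\Theta$ (Burton & Pemantle, 1993; for weighted graphs, Lyons & Peres, 2016, Section 4.2). By inclusion and exclusion, the probability that the set avoids $\mathcal F$ is the same minor of $I-\Theta$. ■

*Proof of Theorem 2.* Fix distinct edges $e_1,\dots,e_k$ and condition on all other benefits. Let $\Psi$ be the map $(A_{e_j})_j\mapsto(S_{e_j})_j$.

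The function (1) is jointly convex in $A$ and $P$. Its minimum over $P$ is therefore convex in $A$, and the gradient of this minimum is $S$. Thus $\Psi$ is the gradient of a smooth convex function, and its fibers are convex. A point where the derivative of $\Psi$ is nonsingular is isolated in its fiber, so it is the whole fiber. Hence $\Psi$ is injective on the set of such points.

By Lemma 1, the contribution of our tuple to (6) is at most

$$\phi^kT^k\int_{\mathbb R^k}\frac{g(\Psi(x))}{\prod_j\Psi_j(x)}\det\Psi'(x)\,dx\le(\phi T)^k\int_{(0,1)^k}\frac{g(s)}{\prod_js_j}\,ds.$$

There are at most $N^{2k}$ tuples. ■

*Proof of Lemma 3.* Each chord $e$ closes an even cycle with the tree. Let $X_e$ be the matrix with alternating entries $\pm1$ on this cycle and $+1$ at $e$. Its row and column sums vanish.

The matrix $V_0=S-\sum_eS_eX_e$, where the sum is over chords, is supported on the tree and has unit row and column sums. Removing leaves one at a time shows that it is integral. If $e_1$ is the largest chord, then one of $V_0$ and $V_0+X_{e_1}$ is within $\varrho$ of $S$ in every entry. Call this matrix $V$.

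If $\varrho<1/2$, then $V$ is nonnegative and hence is a permutation matrix. Moreover, $S>1/2$ on its support. By (2), $V$ selects the unique maximum of $A_{ia}-\tilde P_a$ in each row. Summing over the rows shows that $V$ is the unique optimum. ■

*Proof of Theorem 4.* Apply Lemma 3 to $\mathcal F$. If rounding fails, then $\sum_{j\ge2}s_j\ge|s_1-1/2|$. By Theorem 2, $s_1\ne1/2$ almost surely. Failure therefore implies $\sum_{j\ge2}g(s_1,s_j)\ge1$, where

$$g(s,s')=\mathbf 1\{s'\le s\}\min\left(1,\frac{s'}{|s-1/2|}\right).$$

By Theorem 2 with $k=2$, the failure probability is at most $(\phi K)^2$ times

$$\int_0^{1/4}\frac{ds}{1/2-s}+\int_{1/4}^1\left(1+\log\frac{s}{|s-1/2|}\right)\frac{ds}{s}=3\log2-\int_{1/2}^2\log|1-v|\,\frac{dv}{v}.$$

This equals $3\log2+\pi^2/6+\tfrac12(\log2)^2<4$, which proves part 1.

The event in part 2 implies $\sum_js_j\ge\varepsilon$, and hence $\sum_j\min(1,s_j/\varepsilon)\ge1$. Theorem 2 with $k=1$ gives the stated bound.

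For part 3, the density of a shifted Gumbel variable $A_e$ at $x$ is at most $\Pr(A_e>x)$, because $ve^{-v}\le1-e^{-v}$. With the other entries fixed, $S_e$ is a nonnegative nondecreasing function of $A_e$. Fubini's theorem then gives $\mathbb E\,\partial S_e/\partial A_e\le\mathbb E S_e$. By Lemma 1,

$$\mathbb E\sum_js_j=T\sum_e\mathbb E\frac{\partial S_e}{\partial A_e}\le NT.$$

Markov's inequality and Lemma 3 finish the proof. ■

## APPENDIX 2

*Proof of Lemma 5.* Suppose that $\{A_{ia}-\tilde P_a\}$ is strictly row dominant. Its row maxima then form the unique optimal assignment, which is the identity. With $D=\tilde P-P$, we have

$$0<T\log\frac{S_{ii}}{S_{ia}}=w_{ia}+D_a-D_i\qquad(a\ne i). \tag{A.2}$$

It follows that $D_a\ge D_i-d(i,a)$. In particular, $D_y-nT/10\le D_v\le D_y$ on $Z$, and $D_v\ge D_y-\xi$ on $B$.

Sum (A.2) along either chain of the fork. The sum is at most $nT/10$, so chain $j$ has an arc $e_j=(v,v^+)$ with $S_{vv}\le e^{1/10}S_{e_j}$.

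Decompose the circulation $\{S_{ia}:a\ne i\}$ into weighted simple directed cycles. Let $\zeta$ be the total weight of the cycles that use a leak. The leaks out of any one node carry at most $\zeta$, so the row sums give

$$S_{e_1}+S_{e_2}\ge\frac{2(1-\zeta)}{1+e^{1/10}}.$$

A cycle through $e_j$ that uses no leak follows the tree to $y$ and then to $y^+$. It cannot contain both $e_1$ and $e_2$, since it enters $y$ only once. Therefore

$$S_{e_1}+S_{e_2}-2\zeta\le S_{y\,y^+}<1/2.$$

Since $2/(1+e^{1/10})>0.95$, these inequalities force $\zeta>0.45/2.95>1/7$.

Put $\sigma=e^{-\lambda/T}$, and call a cycle *light* if it has an arc with $S_e<\sigma$. Adding the diagonal edges at its nodes turns a directed cycle into a cycle of the bipartite graph. Every such cycle has an edge of minimum weight outside $\mathcal M$. By (A.2), this edge is not diagonal. Thus each light cycle uses an arc $e\notin\mathcal M$ with $S_e<\sigma$. By condition 4, the light cycles have total weight at most $1/7$.

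Some cycle therefore uses a leak and is not light. On each of its arcs, the quantity (A.2) is at most $\lambda$. Follow the cycle from the leak until it next reaches $B$. We obtain an escape path from some $i\in Z$ to some $v\in B$. If it has $l$ arcs, its length is at most $\lambda l+D_i-D_v\le\lambda l+\xi$. This contradicts condition 3. ■

*Proof of Lemma 6.* Fix the numbering and a rooted tree. Up to null sets, our construction produces this tree exactly when (8) holds with increasing prices.

The $2N-1$ costs $C_{ii}$ and $C_{i\,i^+}$ have the form $z_i-P_a$. They lie on a spanning tree of the bipartite graph, so passing to $z$ and $P$, modulo a common shift, has Jacobian one. Every other cost is constrained only by $C_{ia}>z_i-P_a$. Memorylessness gives part 3.

Integrating out those other costs leaves a density proportional to

$$\prod_ie^{-\Lambda(z_i)}\,\mathbf 1\{z_i>\max(P_i,P_{i^+})\}, \tag{A.3}$$

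with the same constant for every rooted tree. Since $\Lambda$ has slope $N$ beyond $P_N$, part 4 follows.

On the interval of $z$ corresponding to level $j$, the slope of $\Lambda$ is $j$, so the integral of $e^{-\Lambda}$ is $\delta_j/j$. Integrating over $z$ therefore gives $\prod_i\gamma_{i\,i^+}$, where

$$\gamma_{ia}=\sum_{j\ge\max(i,a)}\delta_j/j.$$

The weights $\gamma$ are symmetric, and $\sum_r\gamma_{rr}=1$.

The Laplacian of $\gamma$ is $\sum_j\delta_jH_j$, where $H_j$ is the orthogonal projection onto the vectors of sum zero supported on $\{1,\dots,j\}$. These spaces are nested, so the nonzero eigenvalues are $\mu_2,\dots,\mu_N$. By the matrix-tree theorem, the total weight of all rooted trees is

$$\frac1N\prod_{k=2}^N\mu_k=\frac1N\exp\left(-\sum_{k<N}k(N-k)(P_{k+1}-P_k)\right). \tag{A.4}$$

This proves part 1. Dividing by (A.4) and using $\mu_1=1$, an admissible choice of levels $j_i$ and parents has conditional probability $N\prod_i\delta_{j_i}/(\mu_i\,j_i)$. The root is $k$ with probability $\gamma_{kk}$. This proves part 2. ■

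*Proof of Lemma 7.* We first show that clusters are small, and then study the tree that they form.

*Step 1: prices and root.* By Lemma 6, $\Lambda(P_j)$ is a sum of independent exponentials with rates $N-1,\dots,N-j+1$. For $j=m$, its mean is at most $\log2$ and its variance is $O(1/N)$. Hence $\mu_m\ge1/3$ with probability $1-O(1/N)$. Also,

$$\Pr(r<N/M^2)\le\mathbb E\sum_j\delta_j\min\left(1,\frac{N}{M^2j}\right)\le\mathbb E\,\Lambda(P_{\lceil N/M\rceil})+\frac1M\le\frac3M.$$

From now on, fix prices with $\mu_m\ge1/3$.

*Step 2: cluster masses.* In the independent model of Lemma 6, node $i$ points to $a$ with probability $Q(i,a)=\gamma_{ia}/\mu_i$. The chain $Q$ is reversible, with stationary distribution $\pi_i\propto\mu_i$, and so $\pi_i\le6/N$. Separating the free pointers gives

$$Q(i,a)=\alpha_i\nu(a)+Q'(i,a),\qquad\alpha_i=\sum_{j\ge\max(i,m)}\frac{\delta_j}{\mu_i}\frac mj\ge\frac16, \tag{A.5}$$

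where $Q'\ge0$. The equation $\pi Q=\pi$ now gives $\sum_{s\ge0}\nu Q'^{\,s}=\pi/(\pi\cdot\alpha)\le6\pi$.

For a forest $G$, let $q(G)$ be the probability that the nonfree pointers of the independent model form exactly $G$. Give each component $c$ of $G$ the mass $p_c=\nu(c)$. Two nodes in one component have paths that first meet at some node $v$ and are disjoint before it. Consequently,

$$\sum_Gq(G)\sum_cp_c^2\le\sum_v\Big(\sum_{s\ge0}\nu Q'^{\,s}(v)\Big)^2\le\frac{216}N. \tag{A.6}$$

Return to the true tree, and let $c_r$ be the cluster of the root. Given its cluster forest $G$ and its root, the tree on the clusters has probability proportional to $\prod_{c\ne c_r}p_{c^+}$. By the weighted Cayley formula, these products sum to $p_{c_r}$. Since $Q(r,r)\le1/r$, for each top $r\ge N/M^2$ we obtain

$$\Pr(G,r)=\frac{NQ(r,r)}{\alpha_r}\,p_{c_r}\,q(G)\le6M^2p_{c_r}\,q(G).$$

Together with (A.6), Step 1 and Markov's inequality, this shows that, with probability $1-O(1/M)$,

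$$p_{c_r}+\sum_cp_c^2\le\kappa:=M^3/N. \tag{A.7}$$

*Step 3: parts 1 and 2.* Condition on $G$ and $r$ satisfying (A.7). Clusters of mass zero are leaves that no sampled line visits, so we discard them.

We use the following theorem of Camarri and Pitman (2000). Let $Y_0,Y_1,\dots$ be independent with law $p$. Make each new value a child of the preceding term, and let $\tau_1<\tau_2<\cdots$ be the times at which an earlier value is repeated. The resulting tree is rooted at $Y_0$ and has law $\prod_{c\ne\text{root}}p_{c^+}$. The variables $Y_{\tau_j-1}$ are independent with law $p$, and are independent of the tree.

Conditioning on $Y_0=c_r$, we may thus represent the cluster of $x_j$ by $Y_{\tau_j-1}$. By (A.7), $\Pr(Y_s=Y_{s'})\le\kappa$ whenever $s\ne s'$.

The first $k$ lines visit $\tau_k-k+1$ clusters. Counting equal pairs gives $\Pr(\tau_k\le s)\le\kappa s^2/k$. Take $s=\sqrt{Nk}/M^2$, which is at least $2k$, to obtain part 2.

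Every remaining cluster has mass at least $1/N$, so $\Pr(\tau_1>s)\le e^{-s^2/(2N)}$ for integers $s\ge0$. We may therefore restrict to $\tau_1\le M\sqrt N$. If the first two lines share fewer than $L+2$ clusters, then $Y_{\tau_1}$ repeats one of $Y_0,\dots,Y_L$. On the restricted event, this has probability at most $(L+1)M\sqrt N\kappa=O(1/M)$.

The second line has $\tau_2-\tau_1-1$ clusters of its own. The expected mass of the values seen by time $M\sqrt N$ is at most $(M\sqrt N+1)\kappa$. On the restricted event, a repeat within $L$ steps after $\tau_1$ therefore has probability at most

$$L(M\sqrt N+1)\kappa+L^2\kappa=O(1/M).$$

Exchanging $x_1$ and $x_2$ completes part 1.

*Step 4: part 3.* A sampled line enters each of its clusters at a node in $\{1,\dots,m\}$. Part 2 therefore implies $\nu(U)\ge12\eta$.

Now condition only on the prices, the root, and the $k$ sampled lines. The tie tree has weight $\prod_{i\ne r}Q(i,i^+)$. By Wilson's (1996) theorem, the path from $a$ to $U$ has the law of the loop erasure of a $Q$-walk stopped on $U$.

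If $\nu(U)\ge12\eta$, then (A.5) shows that each step of this walk hits $U$ with probability at least $2\eta$. Thus $h(a)$ is stochastically at most one plus an exponential of rate $2\eta$. It follows that $\mathbb E e^{\eta(h(a)+1)}\le2e^{2\eta}\le3$. Markov's inequality gives part 3. ■

*Proof of Theorem 8.* Let $M$ be a sufficiently large integer with $M^{86}\le N$, and set

$$u=N^{-3/2},\quad L=\lfloor\sqrt N/M^5\rfloor,\quad n=\lceil\sqrt N/M^{43}\rceil,\quad k_1=M^{36},\quad k_2=M^{57}.$$

Let $\eta$ be given by (10) with $k=k_2$, and put

$$\xi=3M^{42}u,\qquad\theta=\frac{4MN}\eta,\qquad\lambda=\frac\eta\theta=\frac{M^{52}}{2304N^2},\qquad b=N^{-4/5}.$$

Steps 1–3 concern exponential costs. Step 4 transfers the conclusion to any regular distribution.

*Step 1: a cheap fork.* Condition on the tie tree, including $P$ and $z$. If $i$ is a nonroot top and $a\le m$, then $P_a<z_i$. Hence $w_{ia}$ is exponential of mean one unless $a\in\{i,i^+\}$, in which case it is zero. In those exceptional positions, substitute fresh exponentials.

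Call the minimum of these $m$ variables the *offer* of $i$, and call its position the *target*. Offers are exponential of rate $m$, targets have law $\nu$, and all are independent. The distance from $i$ to its target is at most its offer.

Draw $x_0$ from $\nu$. Let $\Gamma$ consist of the tops of the $L$ nonroot clusters on its line that are nearest the root. Let $\omega_1<\dots<\omega_{k_1}$ be the smallest offers from $\Gamma$, with targets $x_1,\dots,x_{k_1}$. If a selection here or below is impossible, we use fresh dummy offers, so that all variables keep their stated laws.

Apply part 1 of Lemma 7 to the three pairs among $x_0,x_1,x_2$. With probability $1-O(1/M)$, the lines of $x_1$ and $x_2$ first meet at a node $y$ that is a proper descendant of every node of $\Gamma$, and each has at least $L\ge n$ nodes below $y$. Let $Z$ be the fork of length $n$ formed by these lines at $y$.

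From $y$ we can climb to $\Gamma$ at no cost, use one of the two smallest offers, and climb again. Thus

$$d(y,v)\le\omega_2\qquad(v\in Z). \tag{A.8}$$

*Step 2: the set $B$.* By part 2 of Lemma 7, with probability $1-O(1/M)$ the lines of $x_1,\dots,x_{k_1}$ contain at least $L'=\lceil M^{16}\sqrt N/4\rceil$ nonroot tops outside $\Gamma\cup Z$. Select $L'$ of them by a fixed rule. Let $\omega'_1<\dots<\omega'_{k_2}$ be their smallest offers, with targets $x'_1,\dots,x'_{k_2}$.

Let $B$ be the union of the lines of $x_1,\dots,x_{k_1}$ and $x'_1,\dots,x'_{k_2}$. Then $d(y,v)\le\omega_{k_1}+\omega'_{k_2}$ on $B$.

The $k$th smallest of $l\ge2k$ offers has mean at most $4k/(lN)$. Hence, with probability $1-O(1/M)$,

$$\omega_{k_1}-\omega_2\le M^{42}u,\qquad\omega'_{k_2}\le M^{42}u. \tag{A.9}$$

The same estimate gives

$$\Pr(\omega_2>M^6u)=O(1/M). \tag{A.10}$$

The targets $x'_j$ are independent samples from $\nu$, independent of the tie tree. By part 3 of Lemma 7, with probability $1-O(1/M)$ the bound (10) holds with $h(a)$ equal to the number of parent steps from $a$ to $B$.

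*Step 3: no cheap escape.* Condition on everything examined so far, and suppose that the constructions above succeed and that (10) holds. We have examined offers only in rows belonging to $B\setminus Z$. An escape path uses none of these rows and uses no row twice. Its nonparent arcs therefore have independent lengths, each with density at most one.

Put $\bar w=\min(w,b/2)$. Since $\theta\ge N$ and $\xi\le b/4$, each such arc satisfies

$$\mathbb E\big[e^{-\theta(\bar w-s)};\ \bar w>s\big]\le\frac1\theta+e^{-\theta b/4}\le\frac2\theta\qquad(0\le s\le\xi). \tag{A.11}$$

The probability that some leak has $\bar w\le\xi$ is at most $|Z|N\xi$.

For each escape path whose first arc has $\bar w>\xi$, consider the weight

$$\exp\big(\eta l-\theta(\bar w(\text{path})-\xi)\big),$$

where $l$ is its number of arcs. This weight is at least one if $\bar w(\text{path})\le\xi+\lambda l$.

Split the path into blocks, each consisting of one nonparent arc followed by parent arcs. A block whose first arc lands at $a$ has $h(a)+1$ arcs if it is the last block. Otherwise it has between $1$ and $h(a)$ arcs. By (10) and (A.11), summing the expected weight over all choices of a nonfinal block gives a factor of at most

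$$\frac2\theta\sum_a\sum_{j=1}^{h(a)}e^{\eta j}\le\frac{2MN}{\theta\eta}=\frac12.$$

The final block gives a factor of at most $2MN/\theta=\eta/2$. Summing over the starting node and the number of blocks bounds the expected total weight by $|Z|\eta$.

Condition 3 of Lemma 5 therefore holds, even for the lengths $\bar w$, except with probability $|Z|(N\xi+\eta)=O(1/M)$.

Finally, Lemma 6 gives $\mathbb E(P_N-P_1)=O(\log N/N)$. With its part 4, this shows that, with probability $1-O(1/M)$,

$$z_i-P_a\le b/2\qquad\text{for all }i,a. \tag{A.12}$$

Let $\mathcal E$ be the event that the constructions succeed and that (10), (A.9), (A.12) and condition 3 for $\bar w$ all hold. Then $\Pr(\mathcal E)=1-O(1/M)$. The event involves the sizes of the offers from $\Gamma$ only through $\omega_{k_1}-\omega_2$. The spacings of exponential order statistics are independent, so $\mathcal E$ is independent of $\omega_2$.

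*Step 4: regular distributions.* Let $C'$ be a matrix of independent regular costs. The chi-square divergence of the law of $\min(C'_{ia},b)$ from that of $\min(C_{ia},b)$ is

$$\int_0^b(f(x)-e^{-x})^2e^x\,dx+e^b\left(\int_0^b(f(x)-e^{-x})\,dx\right)^2=O(b^3).$$

Relative entropy is bounded by this divergence and adds over the entries. By Pinsker's inequality, we can couple the matrices so that $\min(C',b)=\min(C,b)$ entrywise, except with probability $O(Nb^{3/2})=O(N^{-1/5})$.

When the coupling succeeds and (A.12) holds, the numbers $w'_{ia}=C'_{ia}+P_a-z_i$ satisfy $\min(w',b/2)=\bar w$. The same tree is then a tie tree for $C'$. On $\mathcal E$, conditions 1–3 of Lemma 5 hold for $C'$ provided that

$$\omega_2\le\omega_*:=u\min\left(M^6,\frac K{10M^{43}}\right).$$

It remains to check condition 4. A maximum spanning tree for the weights $S_e$ is also one for the weights $\min(S_e,\sigma)$. With $\sigma=e^{-\lambda/T}$ and $\phi=\sup f$, Theorem 2 gives

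$$\mathbb E\sum_{e\notin\mathcal M}\min(S_e,\sigma)\le\mathbb E\sum_{e\notin\mathcal F}\min(S_e,\sigma)\le\phi K\sigma\left(1+\log\frac1\sigma\right)\le2\phi K\sqrt\sigma.$$

By Lemma 5, the probability that $\{A_{ia}-\tilde P_a\}$ is not strictly row dominant is therefore at least

$$\big(1-O(1/M)\big)\Pr(\omega_2\le\omega_*)-14\phi K\exp\left(-\frac{M^{52}}{4608K}\right)-O(N^{-1/5}). \tag{A.13}$$

*Step 5: choosing $M$.* By enlarging $c'$, we may assume that $N$ is large, and in parts 1 and 3 that $K$ is large.

If $K\le N^{4/7}$, take $M=\lfloor K^{1/50}\rfloor$. Then $M^{86}\le N$, $M^{50}\le K\le M^{51}$ and $\omega_*=M^6u$. By (A.10), the expression (A.13) is $1-O(1/M)$. This proves part 3, and also part 1 in this range.

If $K>N^{4/7}$, take $M=\lfloor N^{1/100}\rfloor$. With probability $1-O(1/M)$, the event $\mathcal E$ holds, the coupling succeeds, and $\omega_2\le M^6u\le T/10$. Suppose that rounding also succeeds. By (A.2) and (A.8), both children $v$ of $y$ in the fork satisfy

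$$S_{vy}\ge e^{-1/10}S_{vv}>0.45.$$

Since $S_{yy}>1/2$, column $y$ then sums to more than one. This contradiction completes part 1.

For part 2, part 1 allows us to assume that $K\le K_0$ for a constant $K_0$. Take $M$ to be a large constant, so that $\omega_*=uK/(10M^{43})$. The variable $\omega_2$ is a sum of two independent exponentials, each of rate at least $1/(4M^5u)$. Requiring each to be at most $\omega_*/2$ gives

$$\Pr(\omega_2\le\omega_*)\ge\left(\frac K{160M^{48}}\right)^2.$$

Since $e^{-v}\le2/v^2$, the second term of (A.13) is $O(K_0K^2M^{-104})$. For large enough $M$, this is at most half of the first term. Hence (A.13) is at least $cK^2-O(N^{-1/5})$, which proves part 2. ■

The cycle that uses the smallest offer in Step 1 has length at most $\omega_2$. Hence (A.10) and Step 4 also give $\Pr(\Delta>M^6N^{-3/2})=O(1/M)$ for $M^{86}\le N$. This is the estimate of the gap used in Section 3.

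## APPENDIX 3

*Proof of Theorem 9.* If $\tilde P_a-\tilde P_b>R$, then every entry of column $a$ of $S$ is smaller than the corresponding entry of column $b$, which is impossible. We may therefore shift $\tilde P$ so that $|\tilde P_a|\le R/2$ for all $a$.

Along the descent, differentiation and convexity show that

$$t^2\|\nabla E_{\rm P}[P]\|_2^2+2t\big(E_{\rm P}[P]-E_{\rm P}[\tilde P]\big)+\|P-\tilde P\|_2^2$$

is nonincreasing. Hence

$$\|\nabla E_{\rm P}[P(t)]\|_1\le\frac{\sqrt N\,\|\tilde P\|_2}{t}\le\frac{NR}{2t}. \tag{A.14}$$

Let $X=S(P(t))-S$. Its row sums vanish, and its column sums are the components of $-\nabla E_{\rm P}$, which add to zero. By (2), $X_{ia}$ has the sign of $\rho_i-\psi_a$ for suitable numbers $\rho_i$ and $\psi_a$.

Given a nonzero entry $X_{ia}$, choose a threshold strictly between $\rho_i$ and $\psi_a$. Let $I$ and $H$ be the sets of rows and columns whose numbers exceed this threshold. Then $X\ge0$ on $I\times H^c$ and $X\le0$ on $I^c\times H$, and our entry lies in one of these two blocks. Therefore

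$$|X_{ia}|\le\sum_{I\times H^c}X-\sum_{I^c\times H}X=-\sum_{b\in H}\sum_jX_{jb}\le\tfrac12\|\nabla E_{\rm P}\|_1.$$

Together with (A.14), this proves (12). The last assertion follows from part 2 of Theorem 4 with $\varepsilon=1/4$, since $1+\log4<2.4$. ■
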